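# Optimal rates for extraction of the common part of many signal subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular Value Decomposition of a block-Hankel matrix extracts the common signal subspace of a multidimensional series when all coordinates have the same signal subspace. We let each of $m$ coordinates have $d$ common characteristic roots and at most $r$ roots of its own, and we estimate the intersection of the signal subspaces. We assume that the trajectory matrices are uniformly well conditioned, the intersection is separated by a spectral gap, and different coordinates have independent noises.

For series of a fixed, not too small length and white Gaussian noise of known level $\delta$, we find the minimax error on sufficiently wide classes of such signals. If all ranks equal $d+r$, it has the order $\min\{1,(\delta+\delta^{2r+2})/\sqrt m\}$, although least squares can be inconsistent. If the ranks are only known to lie among $k+1\ge2$ consecutive values, the error is $m^{-1/(2k+2)+o(1)}$ when the roots are bounded and the individual roots stay away from the common ones. Without this restriction it is $\exp(-\Theta(\ln m/\ln\ln m))$.

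For known ranks and sufficiently long series, one eigendecomposition attains the rate $m^{-1/2}$ under finitely dependent noise with bounded variance and unknown distribution.

**AMS 2000 subject classifications:** Primary 62M10, 62C20; secondary 65F15.

**Keywords and phrases:** Signal subspace methods, Multidimensional signals, Common dynamics, Incidental parameters, Minimax rates.

## 1. INTRODUCTION

Signal-subspace methods turn a real series $\mathrm F=(x_0,\dots,x_{N-1})$ into the $L\times K$ Hankel "trajectory matrix" $\mathbf H=(x_{i+l})$, where $K=N-L+1$. Let $\mathrm F$ obey a minimal linear recurrent formula (LRF) whose characteristic polynomial $g(z)=\sum g_iz^i$ has degree less than $\min(L,K)$. The columns of $\mathbf H$ then span the *signal subspace*
$$\mathbb U(g)=\Big\{u\in\mathbb R^L:\ \sum_i g_iu_{n+i}=0\ \text{ for }0\le n<L-\deg g\Big\}.$$
This space is to be recovered from the perturbed series $\mathrm F(\delta)=\mathrm F+\delta\mathrm E$.

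Building on [2], Nekrutkin and Vasilinetc [1] consider several series $\mathrm F_1,\dots,\mathrm F_m$ and the common part of their signal subspaces. They obtain convergence rates as $N\to\infty$ for the Singular Value Decomposition (SVD) of $(\mathbf H_1(\delta):\ldots:\mathbf H_m(\delta))$, provided that all the subspaces coincide. The method needs this restriction, because the columns of $(\mathbf H_1:\ldots:\mathbf H_m)$ span the *sum* of the subspaces, while the common part is their *intersection*. Later guarantees for multivariate singular spectrum analysis [3] and for multi-snapshot MUSIC and ESPRIT [4, 5] also concern one low-dimensional model shared by all coordinates.

This paper treats the intersection itself. The series $\mathrm F_j$ has characteristic polynomial $gh_j$. The factor $g$ of degree $d$ is common, and the factor $h_j$ of degree $r_j\le r$ is individual. One may think of an atmospheric field recorded at many sites, each with some dynamics of its own. We ask whether the error in $\mathbb U(g)$ vanishes as the number of series grows, and how fast.

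Take series of fixed length with independent white Gaussian noises of known level $\delta$. Under the conditioning and gap assumptions of Section 3, on sufficiently wide classes, the minimax sine of the largest principal angle is as follows. Here $\ell_m=\ln m/\ln\ln m$ and $1\le k\le r$, and $\delta$ is fixed in the last two rows.

| Assumption | Minimax error |
|---|---|
| $r_j=r$ for all $j$ | $\asymp\min\{1,(\delta+\delta^{2r+2})/\sqrt m\}$ |
| $r-k\le r_j\le r$; roots bounded, individual roots separated from common ones | $m^{-1/(2k+2)}e^{-\Theta(\ell_m)}$ |
| $r-k\le r_j\le r$; no separation | $e^{-\Theta(\ell_m)}$ |

These are Theorems 3.2 and 3.3. In all three cases the common part can be extracted at every noise level. With known ranks and strong noise, the number of series needed has the order $\delta^{4r+4}$, so each individual root costs a factor $\delta^4$. Any uncertainty about the ranks destroys the rate $m^{-1/2}$.

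Theorem 3.1 gives upper bounds for known ranks whose constants do not depend on the length. One of them holds for finitely dependent noise of unknown distribution. For oscillating signals with separated frequencies it gives the rate $(mN)^{-1/2}$ for all $m$.

Algorithms for common roots in the presence of individual ones were proposed in [6, 7]. They use subspace computations or least squares, and we know of no consistency theorem for them as $m\to\infty$. Proposition 3.1 shows that least squares is in fact inconsistent, which is an instance of the Neyman–Scott phenomenon [8]. The closest statistical work is that of Yang and Ma [9] on unstructured matrices. They study the average of estimated projectors and find an error term that does not decrease with the number of matrices.

The SVD chooses the projector $\Pi$ that minimizes the sum of the traces of $(\mathbf I-\Pi)\mathbf H_j(\delta)\mathbf H_j(\delta)^{\mathrm T}$. We replace the trace by sums of principal minors, which eliminate the individual components and can be estimated without bias. Several general devices are borrowed:

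- elimination of incidental parameters by exact moment equations [10];
- bias correction of polynomial equations [11];
- splitting of a Gaussian observation into independent copies [12];
- lower bounds by matching moments [13, 14].

## 2. SUMS OF MINORS AND MOMENTS

This section collects auxiliary results. They are applied to signal subspaces in Section 3.

### 2.1 General statements

Fix integers $d,r\ge1$, put $D=d+r$, and let $L>D$. Denote by $\mathcal P$ the set of orthogonal projectors of rank $d$ in $\mathbb R^L$. Besides the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$, we use the Euclidean norm
$$\|\mathbf B\|_\circ^2=\|\mathbf B\|_F^2+(\operatorname{tr}\mathbf B)^2 .$$
For $L\times L$ matrices set
$$\sigma_p(\mathbf B_1,\dots,\mathbf B_p)=\frac1{p!}\sum_{\pi\in S_p}\operatorname{sgn}\pi\prod_{(i_1\dots i_l)}\operatorname{tr}(\mathbf B_{i_1}\cdots\mathbf B_{i_l}),\tag{2.1}$$
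where the product runs over the cycles of $\pi$. This form is symmetric and multilinear. Its diagonal value $\sigma_p(\mathbf B)=\sigma_p(\mathbf B,\dots,\mathbf B)$ is the sum of the principal $p\times p$ minors of $\mathbf B$, that is, the $p$th elementary symmetric function of the eigenvalues. For $\Pi\in\mathcal P$ put
$$F_l(\mathbf B_1,\dots,\mathbf B_{l+1};\Pi)=\sigma_{l+1}\big((\mathbf I-\Pi)\mathbf B_1,\dots,(\mathbf I-\Pi)\mathbf B_{l+1}\big),$$
and write $F_l(\mathbf A;\Pi)$ if all $\mathbf B_i=\mathbf A$.

**Lemma 2.1.** *Let $\mathbf Q$ be an orthogonal projector of rank $p=d+t$, where $0\le t\le r$. Let $\Gamma\ge1$ and $\Pi\in\mathcal P$.*

*1. If $\mathbf Q\le\mathbf A\le\Gamma\mathbf Q$, then $F_l(\mathbf A;\Pi)\ge0$ for all $l$, and*
$$F_t(\mathbf A;\Pi)\ge\operatorname{tr}\Pi(\mathbf I-\mathbf Q).$$
*If also $\Pi\le\mathbf Q$, then $F_l(\mathbf A;\Pi)=0$ for $l\ge t$.*

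*2. Let $\mathbf Q\le\mathbf G_i\le\Gamma\mathbf Q$, and let $\mathbf Z=\mathbf{QZQ}$ have determinant $\Delta$ on the range of $\mathbf Q$. Then $\sigma_p(\mathbf G_1,\dots,\mathbf G_p)\ge1$ and*
$$(p+1)\,\sigma_{p+1}(\mathbf{ZG}_1,\dots,\mathbf{ZG}_p,\Pi)=\Delta\,\sigma_p(\mathbf G_1,\dots,\mathbf G_p)\operatorname{tr}\Pi(\mathbf I-\mathbf Q).$$

*Proof.* 1. We have $F_l(\mathbf A;\Pi)=\sigma_{l+1}\big((\mathbf I-\Pi)\mathbf A(\mathbf I-\Pi)\big)$. The matrix in brackets is positive semidefinite, and its rank is $t$ if $\Pi\le\mathbf Q$. Its eigenvalues dominate those of $(\mathbf I-\Pi)\mathbf Q(\mathbf I-\Pi)$, which has the same nonzero eigenvalues as $\mathbf Q-\mathbf Q\Pi\mathbf Q$.

On the range of $\mathbf Q$, the last matrix has $t$ eigenvalues equal to one. Its other $d$ eigenvalues are nonnegative and sum to $d-\operatorname{tr}\Pi\mathbf Q=\operatorname{tr}\Pi(\mathbf I-\mathbf Q)$. It remains to keep in $\sigma_{t+1}$ only the products that contain those $t$ ones.

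2. Let $\mathbf B=\mathbf{QBQ}$, and take an orthonormal basis whose first $p$ vectors span the range of $\mathbf Q$. A principal minor of $\mathbf B+s\Pi$ with two indices greater than $p$ is $O(s^2)$. The minor with indices $1,\dots,p,i$ equals $s\,\sigma_p(\mathbf B)\Pi_{ii}+O(s^2)$. Differentiating $\sigma_{p+1}(\mathbf B+s\Pi)$ at $s=0$, we get
$$(p+1)\,\sigma_{p+1}(\mathbf B,\dots,\mathbf B,\Pi)=\sigma_p(\mathbf B)\operatorname{tr}\Pi(\mathbf I-\mathbf Q).$$
Put $\mathbf B=\mathbf{ZG}$ with $\mathbf G=\mathbf{QGQ}$. Then $\sigma_p(\mathbf B)=\Delta\,\sigma_p(\mathbf G)$, and the identity follows by polarization in $\mathbf G$.

By (2.1), $\sigma_p(u_1u_1^{\mathrm T},\dots,u_pu_p^{\mathrm T})=\det(u_i^{\mathrm T}u_l)/p!\ge0$. Hence $\sigma_p$ is monotone in each argument on positive semidefinite matrices, and $\sigma_p(\mathbf G_1,\dots,\mathbf G_p)\ge\sigma_p(\mathbf Q)=1$. □

Let $\phi(\Pi)=(1,\Pi,\Pi^{\otimes2},\dots,\Pi^{\otimes(r+1)})$, regarded as a vector of a Euclidean space. In the next lemma $C$ depends only on $d$ and $r$, and not on $L$.

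**Lemma 2.2.** *1. The functions $F_l(\mathbf B_1,\dots,\mathbf B_{l+1};\Pi)$, $l\le r$, and $\sigma_{p+1}(\mathbf B_1,\dots,\mathbf B_p,\Pi)$, $p\le D$, have the form $\langle T(\mathbf B_1,\mathbf B_2,\dots),\phi(\Pi)\rangle$ on $\mathcal P$. Here $T$ is multilinear and $\|T(\mathbf B_1,\mathbf B_2,\dots)\|\le C\prod\|\mathbf B_i\|_\circ$. Also, $\|\phi(\Pi)-\phi(\Pi')\|\le C\|\Pi-\Pi'\|_F$.*

*2. Let such a $T$ have $p$ independent random arguments $\mathbf B_i$ with means $\mathbf A_i$. If $\|\mathbf A_i\|_\circ\le a$ and $\mathbb E\|\mathbf B_i-\mathbf A_i\|_\circ^2\le b^2$, then $T(\mathbf B_1,\dots,\mathbf B_p)$ has mean $T(\mathbf A_1,\dots,\mathbf A_p)$ and mean square deviation at most $Cb^2(a+b)^{2p-2}$.*

*3. Let $T_1,\dots,T_m$ be independent random vectors with $\mathbb E\|T_j-\mathbb ET_j\|^2\le V^2$. Put $\hat f(\Pi)=m^{-1}\sum_j\langle T_j,\phi(\Pi)\rangle$ and $f=\mathbb E\hat f$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le CV^2/m$ such that, for all $\Pi,\Pi'\in\mathcal P$,*
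$$\hat f(\Pi)\le\hat f(\Pi')\quad\Longrightarrow\quad f(\Pi)-f(\Pi')\le\xi\,\|\Pi-\Pi'\|_F.\tag{2.2}$$

*Proof.* 1. Expand all factors $\mathbf I-\Pi$ in (2.1). A trace without $\Pi$ is bounded by the product of the norms $\|\mathbf B_i\|_\circ$ of its factors. The trace of $\Pi$ alone equals $d$.

The other traces are cut by the factors $\Pi$ into nonempty products $\mathbf W_1,\dots,\mathbf W_s$ of the matrices $\mathbf B_i$. The product of these traces is the inner product of $\Pi^{\otimes s}$ with the array $\mathbf W_1\otimes\dots\otimes\mathbf W_s$, with its indices permuted. The norm of this array is $\prod\|\mathbf W_i\|_F$, which gives the bound on $T$. The bound on $\phi$ follows from $\|\Pi\|_F=\sqrt d$.

2. Replace the $\mathbf B_i$ by the $\mathbf A_i$ one at a time, and use independence.

3. Take $\xi=C\|m^{-1}\sum_j(T_j-\mathbb ET_j)\|$. □

The next two lemmas serve the lower bounds. For a signed measure, $\|\cdot\|$ denotes its total variation.

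**Lemma 2.3.** *Let $J\subset[-2,2]^p$ be a product of nondegenerate closed intervals. For $n\ge1$, let $J_n$ be the grid in $J$ with $n+1$ equidistant points on each side. For any $u,u'\in[-2,2]^p$ there is a signed measure $\eta$ on $J_n$ such that $\|\eta\|\le C^n\|u-u'\|$ and*
$$\int f\,d\eta=f(u')-f(u)$$
*for all polynomials $f$ of degree at most $n$ in each variable. The constant $C$ depends only on $J$.*

*Proof.* Give each node the mass $\mathcal L(u')-\mathcal L(u)$, where $\mathcal L$ is the tensor Lagrange polynomial of this node. On a side of length $h$, the one-dimensional Lagrange polynomials have denominators of modulus $(h/n)^n\,i!\,(n-i)!\ge(h/2e)^n$. So these polynomials and their derivatives are bounded by $C^n$ on $[-2,2]$. □

Taking $f=1$ shows that $\eta$ has total mass zero. The following inequality is standard; compare [14].

**Lemma 2.4.** *Let $\nu,\nu'$ be centred probability measures on the ball $\|x\|\le b$ in $\mathbb R^N$. Their convolutions with $\mathcal N(0,\delta^2\mathbf I)$ satisfy*
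$$\chi^2\le e^{b^2/2\delta^2}\sum_{l\ge1}\frac{\|M_l\|^2}{\delta^{2l}\,l!},\qquad M_l=\int x^{\otimes l}\,d(\nu-\nu').$$

*Proof.* Let $\varphi$ be the Gaussian density, and let $f,f'$ be the densities of the convolutions. Jensen's inequality gives $f'\ge e^{-b^2/2\delta^2}\varphi$. Next, $\int(f-f')^2/\varphi$ equals the integral of $\exp(\langle x,y\rangle/\delta^2)$ against $(\nu-\nu')^{\otimes2}$. Expand the exponential. □

### 2.2 Hankel matrices and recurrent formulas

For $\mu,\delta>0$ put
$$\varkappa^2=\frac{\delta^2L}{\mu}+\frac{\delta^4L^2K}{\mu^2}.\tag{2.3}$$

**Lemma 2.5.** *Let $\mathbf H,\mathbf H'$ be $L\times K$ trajectory matrices with squared Frobenius norms at most $D\Gamma\mu$, where $\Gamma\ge1$.*

*1. Let $\mathbf E,\mathbf E'$ be the trajectory matrices of two independent centred series whose covariance matrices are at most $\mathbf I$. Then $\mathbf B=(\mathbf H+\delta\mathbf E)(\mathbf H'+\delta\mathbf E')^{\mathrm T}/\mu$ has mean $\mathbf H\mathbf H'^{\mathrm T}/\mu$, and $\mathbb E\|\mathbf B-\mathbb E\mathbf B\|_\circ^2\le4D\Gamma\varkappa^2$.*

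*2. Let the noise be standard white Gaussian, and let $\delta$ be known. For every $p$ one can construct from $\mathbf H+\delta\mathbf E$, using auxiliary randomness, independent matrices $\mathbf B_1,\dots,\mathbf B_p$ with mean $\mathbf{HH}^{\mathrm T}/\mu$ and $\mathbb E\|\mathbf B_i-\mathbb E\mathbf B_i\|_\circ^2\le16D\Gamma p^2\varkappa^2$.*

*Proof.* 1. Let $\mathbf W$ be a fixed $L\times K$ matrix. Summation over the rows of $\mathbf E$ gives $\mathbb E\|\mathbf{EW}^{\mathrm T}\|_F^2\le L\|\mathbf W\|_F^2$. An antidiagonal has at most $L$ entries, so $\mathbb E(\operatorname{tr}\mathbf{EW}^{\mathrm T})^2\le L\|\mathbf W\|_F^2$ as well. Apply these bounds to the three mutually uncorrelated random terms of $\mathbf B$, and use $\mathbb E\|\mathbf E'\|_F^2\le LK$.

2. Generate independent standard white Gaussian series $\mathrm G_1,\dots,\mathrm G_{2p}$ with average $\bar{\mathrm G}$. The series $\mathrm F(\delta)+\delta\sqrt{2p}\,(\mathrm G_i-\bar{\mathrm G})$ are jointly Gaussian and uncorrelated. Each has mean $\mathrm F$ and covariance $2p\delta^2\mathbf I$. Apply the first assertion to disjoint pairs of them. □

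Write $\Pi_g$ for the orthogonal projector on $\mathbb U(g)$.

**Lemma 2.6.** *Let $g,g'$ be monic real polynomials of degree $d$, and let $h$ be a monic real polynomial of degree at most $r$. Assume that all roots lie in $|z|\le\Gamma$, and that the roots of $h$ are at distance at least $\theta>0$ from those of $g$. Then, with positive constants depending only on $L,\Gamma,\theta$:*

*1. $c\|g-g'\|\le\|\Pi_g-\Pi_{g'}\|_F\le C\|g-g'\|$.*

*2. If $\|\Pi_g-\Pi_{g'}\|_F\le\varepsilon_0$, then $\operatorname{tr}\Pi_{g'}(\mathbf I-\Pi_{gh})\ge c\|\Pi_g-\Pi_{g'}\|_F^2$.*

*Proof.* Identify polynomials of degree less than $L$ with vectors of $\mathbb R^L$. The orthogonal complement of $\mathbb U(g)$ consists of the multiples of $g$. Thus $\Pi_g$ depends smoothly on $g$, which gives the upper bound.

The remainder map modulo $g'$ has bounded norm and vanishes on the multiples of $g'$. Therefore
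$$\operatorname{tr}\Pi_{g'}(\mathbf I-\Pi_{gh})\ge\frac{\|\Pi_{g'}(gh)\|^2}{\|gh\|^2}\ge c\,\|(g-g')h\bmod g'\|^2 .$$
For $h=1$ the left-hand side equals $\frac12\|\Pi_g-\Pi_{g'}\|_F^2$. This proves the first assertion.

For small $\varepsilon_0$, every root of $g'$ lies within $\theta/2$ of a root of $g$. Multiplication by $h$ modulo $g'$ has a bounded matrix, and its determinant is the product of the values of $h$ at the roots of $g'$. This determinant is bounded away from zero, so the inverse matrix is bounded. The second assertion follows. □

## 3. ON THE INTERSECTION OF MANY SIGNAL SUBSPACES

Let $\min(L,K)>D$. For $1\le j\le m$, let the nonrandom series $\mathrm F_j$ obey an LRF with characteristic polynomial $gh_j$. Both factors are monic and real, $\deg g=d$, and $\deg h_j=r_j\le r$. Put $\mathbf P=\Pi_g$ and $\mathbf P_j=\Pi_{gh_j}$. We observe $\mathrm F_j(\delta)=\mathrm F_j+\delta\mathrm E_j$, where $\mathrm E_1,\dots,\mathrm E_m$ are independent.

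We assume that, for some $\mu,\theta>0$ and $\Gamma\ge1$,
$$\mu\mathbf P_j\le\mathbf H_j\mathbf H_j^{\mathrm T}\le\Gamma\mu\mathbf P_j\quad\text{for all }j,\tag{3.1}$$
$$\frac1m\sum_{j=1}^m(\mathbf I-\mathbf P_j)\ge\theta\,(\mathbf I-\mathbf P).\tag{3.2}$$
The first condition bounds the minimal and maximal positive eigenvalues, the quantities studied in [1]. The second says, in a quantitative form, that $\mathbb U(g)$ is the whole intersection; the same kind of condition is used in [9]. It implies that
$$\frac1m\sum_j\operatorname{tr}\Pi(\mathbf I-\mathbf P_j)\ge\frac\theta2\,\|\Pi-\mathbf P\|_F^2\quad\text{for }\Pi\in\mathcal P.\tag{3.3}$$
The parameters $d,r,\mu,\Gamma,\theta$ are regarded as known. Put $\mathbf A_j=\mathbf H_j\mathbf H_j^{\mathrm T}/\mu$, and let $\varkappa$ be given by (2.3).

### 3.1 Known ranks

**Theorem 3.1.** *Let (3.2) hold, and let the numbers $r_j$ be known.*

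*1. Assume (3.1). If the noises are standard white Gaussian and $\delta$ is known, there is an estimator with*
$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le C(d,r,\Gamma)\,\frac{\varkappa+\varkappa^{r+1}}{\theta\sqrt m}.$$

*2. Let each noise be centred and $q$-dependent, with variances at most one. Its distribution may be unknown and may depend on $j$. Let $M\ge L+K+q$ be even, and let the series now have length $N\ge2DM$. Assume (3.1) for the $L\times K$ trajectory matrices of the $2D$ segments that start at $0,M,\dots,(2D-1)M$. Then an estimator given by $d$ eigenvectors of one symmetric $L\times L$ matrix satisfies*
$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le C(d,r,\Gamma,q)\,\frac{\varkappa+\varkappa^{D}}{\theta\sqrt m}.$$
*This estimator does not use $\delta$.*

*Proof.* 1. For each $j$ take $r+1$ matrices $\mathbf B_{ji}$ from the second assertion of Lemma 2.5. Let $\hat{\mathbf P}$ minimize over $\mathcal P$ the function
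$$\hat f(\Pi)=\frac1m\sum_jF_{r_j}(\mathbf B_{j1},\dots,\mathbf B_{j,r_j+1};\Pi).$$
Its mean is $f(\Pi)=m^{-1}\sum_jF_{r_j}(\mathbf A_j;\Pi)$. By Lemma 2.1 and (3.3), $f(\mathbf P)=0$ and $f(\Pi)\ge\frac\theta2\|\Pi-\mathbf P\|_F^2$. Lemma 2.2 applies with $V=C(\varkappa+\varkappa^{r+1})$, and (2.2) gives $\|\hat{\mathbf P}-\mathbf P\|_F\le2\xi/\theta$.

2. Fix $j$, put $p=d+r_j$, and denote the trajectory matrices of the segments by $\mathbf H^{(1)},\mathbf H^{(2)},\dots$. The noises of these segments are mutually independent, and their covariance matrices are at most $(2q+1)\mathbf I$. Hence the matrices
$$\mathbf B_i=\mathbf H^{(2i)}(\delta)\,\mathbf H^{(2i-1)}(\delta)^{\mathrm T}/\mu,\qquad1\le i\le p,$$
are independent. By Lemma 2.5, their mean square deviations are at most $C\varkappa^2$. Their means have rank at most $D$ and spectral norm at most $\Gamma$.

Let $\mathbf S$ be the operator on $\mathbb U(gh_j)$ that continues a vector by the LRF and shifts it by one step. Put $\mathbf Z=\mathbf S^M$ on this space, and $\mathbf Z=0$ on its orthogonal complement. Since $\mathbf H^{(2i)}=\mathbf Z\mathbf H^{(2i-1)}$, we have
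$$\mathbb E\mathbf B_i=\mathbf Z\mathbf G_i,\qquad\mathbf G_i=\mathbf H^{(2i-1)}\mathbf H^{(2i-1)\mathrm T}/\mu .$$
Both $\mathbf G_i$ and $\mathbf{ZG}_i\mathbf Z^{\mathrm T}$ lie between $\mathbf P_j$ and $\Gamma\mathbf P_j$. Comparing their determinants on $\mathbb U(gh_j)$, we see that $\Delta=(\det\mathbf S)^M$ satisfies $\Delta^2\ge\Gamma^{-D}$. As $M$ is even, $\Delta\ge\Gamma^{-D/2}$.

Set $\hat f_j(\Pi)=(p+1)\,\sigma_{p+1}(\mathbf B_1,\dots,\mathbf B_p,\Pi)$. By the second assertion of Lemma 2.1,
$$\mathbb E\hat f_j(\Pi)=c_j\operatorname{tr}\Pi(\mathbf I-\mathbf P_j),\qquad c_j\ge\Gamma^{-D/2}.$$
Let $\hat{\mathbf P}$ minimize $m^{-1}\sum_j\hat f_j$. The bound follows from (3.3) and Lemma 2.2 as before, now with $V=C(\varkappa+\varkappa^D)$.

This criterion is linear in $\Pi$, so it equals $\operatorname{tr}\Pi\mathbf W$ for a symmetric matrix $\mathbf W$ computed from (2.1). It is minimized by the eigenvectors of the $d$ smallest eigenvalues of $\mathbf W$. □

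**Corollary 3.1.** *Let each $\mathrm F_j$ be a sum of $(d+r_j)/2$ harmonics with amplitudes in $[1,2]$ and arbitrary phases. Assume that the frequencies $\pm\omega$ within each series are at least $4/\min(L,K)$ apart modulo one. Let (3.2) hold, let the ranks be known, and let the noise and the length be as in the second assertion of Theorem 3.1. If $\delta$ and $q$ are fixed and $K\asymp N$, then, uniformly in $m$,*
$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|=O\big(\theta^{-1}(mN)^{-1/2}\big).$$

*Proof.* Consider a Vandermonde matrix with $L$ rows and nodes $e^{2\pi i\omega}$, where the frequencies are at least $h$ apart. Its squared singular values differ from $L$ by at most $1+1/h$; see [15, Section 2.3]. Factor the trajectory matrix of a segment into two such matrices and the diagonal matrix of complex amplitudes. This gives (3.1) with $\mu=LK/16$ and $\Gamma=36$. Thus $\varkappa^2=O(1/K)$. □

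From now on the noises are standard white Gaussian, $\delta$ is known, and $\mu=1$. The numbers $L\ge d+2r$, $K>D$ and $N=L+K-1$ are fixed. For $0\le k\le r$ put
$$R_k(m,\delta)=\inf_{\hat{\mathbf P}}\ \sup\ \mathbb E\|\hat{\mathbf P}-\mathbf P\|.$$
The infimum is over all estimators, possibly randomized. The supremum is over all signals that satisfy (3.1), (3.2) and $r-k\le r_j\le r$. Define $R_k^{\rm sep}$ in the same way, with the additional restriction
$$\text{all roots lie in }|z|\le\Gamma,\ \text{ and the roots of each }h_j\text{ are at distance}\ge\theta\text{ from those of }g.\tag{3.4}$$

The lower bounds need these classes to be wide enough. We therefore fix $\Gamma\ge\Gamma_0$ and $\theta\le\theta_0$, where $\Gamma_0,\theta_0>0$ depend only on $d,r,L,K$ and are determined by the construction below. Constants $c,C$ may depend on all the fixed parameters.

**Two hypotheses.** Put $v(z)=(1,z,\dots,z^{N-1})$. Fix disjoint nondegenerate closed intervals $I_0,\dots,I_{2r}\subset(0,1)$ and distinct points $z_2,\dots,z_d\in(0,1)$ outside them. Let $z$ be the left end of $I_0$, and let $z'=z+\varepsilon\in I_0$.

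Under the first hypothesis the common roots are $z,z_2,\dots,z_d$. Under the second they are $z',z_2,\dots,z_d$. By Lemma 2.6, the two projectors are at distance at least $c\varepsilon$.

The series will be drawn independently. We describe their laws for odd $j$, using $I_1,\dots,I_r$. For even $j$ these intervals are replaced by $I_{r+1},\dots,I_{2r}$. With $\bar w_l$ the midpoint of $I_l$, put
$$X_k=\sum_{l=2}^dv(z_l)+\sum_{l=k+1}^rv(\bar w_l).$$

Consider series that have at most one individual root in each of their intervals and amplitudes of modulus in $[1,2]$. They form finitely many compact families of constant rank. So they satisfy (3.1) after multiplication by a fixed factor, which affects only constants and is omitted. They also satisfy (3.4).

Since $L\ge d+2r$, the subspaces of an odd and an even series meet exactly in the common subspace. By compactness,
$$(\mathbf I-\mathbf P_j)+(\mathbf I-\mathbf P_{j+1})\ge c\,(\mathbf I-\mathbf P).\tag{3.5}$$
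This gives (3.2) for all $m\ge2$.

We use Le Cam's argument in the following form. Suppose that, for each $j$, the two laws of $\mathrm F_j(\delta)$ satisfy
$$\chi^2\le1/m,\tag{3.6}$$
and that under each hypothesis the signal belongs to the class with probability at least $11/12$. The joint laws are then within total variation distance $\frac12\sqrt{e-1}<\frac23$. Under one of the hypotheses, the error of a given estimator is at least half the distance between the projectors with probability at least $1/6$. Hence the minimax error is at least $c\varepsilon$.

**Theorem 3.2.** *Under these assumptions, uniformly in $m\ge2$ and $\delta>0$,*
$$R_0(m,\delta)\asymp R_0^{\rm sep}(m,\delta)\asymp\min\Big\{1,\ \frac{\delta+\delta^{2r+2}}{\sqrt m}\Big\}.$$

*Proof.* Since $\varkappa\asymp\delta+\delta^2$, the upper bound follows from Theorem 3.1. It remains to bound $R_0^{\rm sep}$ from below.

For $\delta\le1$ take the nonrandom series $X_0+v(z)$ and $X_0+v(z')$. Then $\chi^2\le\exp(C\varepsilon^2/\delta^2)-1$, and (3.6) holds for $\varepsilon=c\delta/\sqrt m$.

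Let $\delta>1$. Take independent symmetric signs $\zeta,\zeta_0,\dots,\zeta_r$, and put
$$Y(w_0,\dots,w_r)=\zeta X_r+\sum_{i=0}^r\zeta_iv(w_i).$$
For a polynomial $\Phi$ on $\mathbb R^N$ of degree at most $2r+1$, set $\bar\Phi(w_0,\dots,w_r)=\mathbb E\Phi(Y)$. This is a symmetric polynomial of degree at most $n=(2r+1)N$ in each variable.

Expand $\Phi(Y)$ in monomials in $\zeta_0,\dots,\zeta_r$. A monomial with nonzero mean has only even exponents, so it cannot contain all $r+1$ signs. Thus $\bar\Phi$ is a sum of functions each of which omits one of the variables. Consequently, its mixed difference in all $r+1$ variables is zero.

Let $w=(w_1,\dots,w_r)$. For $S\subset\{1,\dots,r\}$, let $w^S$ be obtained from $w$ by replacing $w_i$ with $z'$ for $i\in S$. The vanishing of the mixed difference reads
$$\bar\Phi(z,w)-\bar\Phi(z',w)=-\sum_{S\ne\emptyset}(-1)^{|S|}\big[\bar\Phi(z,w^S)-\bar\Phi(z',w^S)\big].\tag{3.7}$$
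For $S\neq\emptyset$, the vector $w^S$ has a coordinate equal to $z'$. By symmetry we may exchange this coordinate with the first argument $z$. Each bracket in (3.7) then becomes a difference of values of the single polynomial $\bar\Phi(z',\cdot)$ at two points at distance $\varepsilon$.

Apply Lemma 2.3 to these brackets with $J=I_1\times\dots\times I_r$. Then average (3.7) over $w$ with the uniform law $\nu$ on the grid $J_n$. We obtain a signed measure $\eta$ on $J_n$, independent of $\Phi$, such that $\|\eta\|\le C\varepsilon$ and
$$\int\bar\Phi(z,w)\,d\nu=\int\bar\Phi(z',w)\,d(\nu+\eta).$$
The grid is fixed, so $\nu+\eta$ is a probability measure for $\varepsilon\le c$.

Under the first hypothesis take $Y(z,w)$ with $w\sim\nu$. Under the second take $Y(z',w)$ with $w\sim\nu+\eta$. Both laws are centred, and their moments agree up to the order $2r+1$. The higher moments satisfy $\|M_l\|\le C^l\varepsilon$. Lemma 2.4 gives $\chi^2\le C\varepsilon^2\delta^{-4r-4}$. So (3.6) holds for $\varepsilon=c\min\{1,\delta^{2r+2}/\sqrt m\}$. □

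**Remark 3.1.** For a fixed small $\varepsilon$, the matrix $m^{-1}\sum_j\mathbf H_j(\delta)\mathbf H_j(\delta)^{\mathrm T}$ has the same almost sure limit under the last two hypotheses. Hence no fixed continuous function of this matrix extracts the common part. Moments of order $2r+2$ or higher are needed.

### 3.2 Unknown ranks

Recall that $\ell_m=\ln m/\ln\ln m$. In this subsection $\delta>0$ is fixed, and constants may depend on it.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $1\le k\le r$. There are $c,C>0$ such that, for all sufficiently large $m$:*

*1.* $\quad e^{-C\ell_m}\le R_k(m,\delta)\le e^{-c\ell_m}$.

*2.* $\quad m^{-1/(2k+2)}e^{-C\ell_m}\le R_k^{\rm sep}(m,\delta)\le m^{-1/(2k+2)}e^{-c\ell_m}$.

*Proof.* 1. *Upper bound.* For each $j$ take $n$ matrices $\mathbf B_{ji}$ from Lemma 2.5. Let $\tilde{\mathbf P}$ minimize over $\mathcal P$ the function
$$\hat f(\Pi)=\frac1m\sum_j\operatorname{tr}\Big(\Pi\prod_{i=1}^n(\mathbf I-\mathbf B_{ji}/\Gamma)\Big).$$
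The product has mean $(\mathbf I-\mathbf A_j/\Gamma)^n$, which is within $\sqrt D\,e^{-n/\Gamma}$ of $\mathbf I-\mathbf P_j$ in the Frobenius norm. Its second moment is at most $(Cn)^{2n}$. By (3.3) and (2.2),
$$\|\tilde{\mathbf P}-\mathbf P\|_F\le C(e^{-n/\Gamma}+\xi),\qquad\mathbb E\xi^2\le(Cn)^{2n}/m.\tag{3.8}$$
For $n=\lfloor\ell_m/4\rfloor$ and large $m$ we have $(Cn)^{2n}\le\sqrt m$. This proves the upper bound.

*Lower bound.* Put $n=\lceil2\ell_m\rceil$. For every fixed $C$,
$$\sum_{l>n}C^l/l!=o(1/m).\tag{3.9}$$
Consider the series
$$\Psi(a,b)=X_1+a\,v(z)+b\,\frac{v(z')-v(z)}\varepsilon .$$
The series $\Psi(1,0)$ and $\Psi(1,\varepsilon)$ have rank $D-1$ and fit the first and the second hypothesis, respectively.

For $(a,b)\in[1,2]^2$ and small $\varepsilon$, the series $\Psi(a,b)$ has rank $D$. Both $z$ and $z'$ are among its roots, so it fits both hypotheses. As $\varepsilon\to0$, it tends to $X_1+av(z)+bv'(z)$, which also has rank $D$. Thus (3.1) holds uniformly, again up to a fixed factor.

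Lemma 2.3 gives a measure $\eta=\eta^+-\eta^-$ on $[1,2]^2$ with $\|\eta\|\le C^n\varepsilon$ and $\int f\,d\eta=f(1,\varepsilon)-f(1,0)$ for polynomials of degree at most $n$. Choose $\varepsilon=C_1^{-n}$ with $C_1$ so large that $\|\eta\|\le1/2$.

Under the first hypothesis, draw $(a,b)$ from the normalized sum of $\eta^+$ and the unit mass at $(1,0)$. Under the second, use $\eta^-$ and the unit mass at $(1,\varepsilon)$. Multiply $\Psi(a,b)$ by a random symmetric sign. The moments of the two laws agree up to the order $n$, so Lemma 2.4 and (3.9) give (3.6).

The unit mass is chosen with probability at least $4/5$. Hence, with probability tending to one, it is chosen for both members of at least $m/4$ disjoint pairs $(j,j+1)$. Then (3.5) gives (3.2). Therefore $R_k\ge cC_1^{-n}$.

2. *Upper bound.* Take $\varepsilon_0$ from Lemma 2.6. By (3.8) with a large fixed $n$, there is a preliminary estimator such that
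$$\|\tilde{\mathbf P}-\mathbf P\|_F\le\varepsilon_0/2\tag{3.10}$$
with probability at least $1-C/m$.

Let $\mathcal P'$ consist of the projectors $\Pi_{g'}$ with $\|\Pi_{g'}-\tilde{\mathbf P}\|_F\le\varepsilon_0/2$, where $g'$ is a monic real polynomial of degree $d$ with roots in $|z|\le\Gamma$. On the event (3.10), this compact set contains $\mathbf P$, and all its elements lie within $\varepsilon_0$ of $\mathbf P$.

Put $t=r-k$, $\Lambda=(2\Gamma)^D$ and $n=\lfloor c_1\ell_m\rfloor$, with $c_1>0$ to be chosen. Set
$$\lambda=e^{-n/\Lambda},\qquad\tau=(\lambda/\sqrt m)^{1/(k+1)},\qquad\rho(\mathbf A)=\big(1-\sigma_{d+t+1}(\mathbf A)/\Lambda\big)^n .$$
For large $m$ we have $\tau\le\lambda\le1$. If $r_j=t$, then $\rho(\mathbf A_j)=1$. Otherwise $1\le\sigma_{d+t+1}(\mathbf A_j)\le\Lambda$, and so $0\le\rho(\mathbf A_j)\le\lambda$. Define
$$f_j(\Pi)=\rho(\mathbf A_j)F_t(\mathbf A_j;\Pi)+\lambda\sum_{i=1}^k\tau^{-i}F_{t+i}(\mathbf A_j;\Pi).$$

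Assume (3.10), take $\Pi\in\mathcal P'$, and put $s=\|\Pi-\mathbf P\|_F$. Consider the difference $F_l(\mathbf A_j;\Pi)-F_l(\mathbf A_j;\mathbf P)$.

- For $l>r_j$ it is nonnegative, by Lemma 2.1.
- For $l=r_j$ it is at least $cs^2$, by Lemmas 2.1 and 2.6.
- For $l<r_j$ it is at least $-Cs$, by Lemma 2.2.

Thus $f_j(\Pi)-f_j(\mathbf P)\ge cs^2$ if $r_j=t$. If $r_j=t+i$ with $i\ge1$, then
$$f_j(\Pi)-f_j(\mathbf P)\ge\lambda\tau^{-i}(cs^2-C\tau s).$$
Since $\lambda\tau^{-i}\ge1$, for every $j$ we get
$$f_j(\Pi)-f_j(\mathbf P)\ge cs^2/2\quad\text{whenever }s\ge2C\tau/c.\tag{3.11}$$

For each $j$ take $n(d+t+1)+r+1$ matrices from Lemma 2.5. In each term of $f_j$, substitute distinct matrices for the occurrences of $\mathbf A_j$, using the multilinear forms (2.1). This gives an unbiased estimate $\hat f_j$. The third assertion of Lemma 2.2 applies to these estimates with
$$V=(Cn)^{Cn}+Cn^{r+1}\lambda\tau^{-k}.$$
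Choose $c_1$ so small that $(Cn)^{Cn}\le m^{1/8}$ for large $m$.

Let $\hat{\mathbf P}$ minimize $\sum_j\hat f_j$ over $\mathcal P'$, and put $\hat{\mathbf P}=\tilde{\mathbf P}$ if this set is empty. On the event (3.10), relations (3.11) and (2.2) give $\|\hat{\mathbf P}-\mathbf P\|_F\le C(\tau+\xi)$. As $\lambda\tau^{-k}/\sqrt m=\tau$,
$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le C\big(n^{r+1}\tau+m^{-3/8}+m^{-1}\big)\le m^{-1/(2k+2)}e^{-c\ell_m}.$$

*Lower bound.* Again let $n=\lceil2\ell_m\rceil$. We write $\equiv$ between measures on $\mathbb R^N$ whose moments of orders $0,\dots,n$ agree. For $0\le i\le k$ define
$$\Psi_i(a,b,w)=X_k+a\,v(z)+\sum_{l=1}^ib_lv(w_l),$$
and define $\Psi_i'$ in the same way with $z'$ in place of $z$. On the box $J^{(i)}=[1,2]^{i+1}\times I_1\times\dots\times I_i$, these maps give admissible series for the first and the second hypothesis, with $r_j=r-k+i$.

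The polynomial map $\Psi_{i+1}$, evaluated outside its box, reproduces both of them:
$$\Psi_i(a,b,w)=\Psi_{i+1}\big(0,(b,a),(w,z)\big),\qquad\Psi'_i(a,b,w)=\Psi_{i+1}\big(0,(b,a),(w,z')\big).$$
The two arguments on the right are at distance $\varepsilon$. Apply Lemma 2.3 with degree $nN$. For $i<k$ and every finitely supported positive measure $\beta$ on $J^{(i)}$, we obtain a signed measure $\eta$ of total mass zero on $J^{(i+1)}$ such that
$$\Psi_i'\beta-\Psi_i\beta\equiv\Psi_{i+1}\eta,\qquad\|\eta\|\le C^n\varepsilon\|\beta\|.\tag{3.12}$$
Here $\Psi\beta$ denotes the image measure. In words, a shift of the common root is imitated by a small mass of series of the next rank.

Let $\alpha_0=\beta_0$ be the unit mass at $a=1$. Given $\beta_i$, take $\eta$ from (3.12) and put $\alpha_{i+1}=\eta^+$, $\beta_{i+1}=\eta^-$. Then $\|\alpha_i\|=\|\beta_i\|\le(C^n\varepsilon)^i$. Summing (3.12) over $i<k$ gives
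$$\sum_{i=0}^k\Psi_i'\beta_i-\sum_{i=0}^k\Psi_i\alpha_i\equiv\Psi_k'\beta_k-\Psi_k\beta_k.\tag{3.13}$$

The two sums are positive measures of equal mass, which is at least one. Normalize them and apply a random symmetric sign. They become laws for the second and the first hypothesis, and every resulting signal belongs to the class.

By (3.13), $\|M_l\|\le C^l\varepsilon(C^n\varepsilon)^k$ for $l\le n$. For $l>n$ we have $\|M_l\|\le C^l$. Lemma 2.4 and (3.9) yield
$$\chi^2\le C\varepsilon^2(C^n\varepsilon)^{2k}+o(1/m).$$
So (3.6) holds for $\varepsilon=m^{-1/(2k+2)}C_1^{-n}$ with a sufficiently large $C_1$. □

**Remark 3.2.** If $\delta\|\mathbf E_j\|<\sqrt\mu/2$, then the rank of $\mathbf H_j$ is the number of singular values of $\mathbf H_j(\delta)$ that exceed $\sqrt\mu/2$. For long series this may hold for all $j$ at once, and the ranks are then in effect known. Theorem 3.3 describes the opposite situation, where $m\to\infty$ while the information in each series stays fixed.

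### 3.3 Least squares

We finish by showing that the Gaussian maximum likelihood estimator fails even when the ranks are known. Let $d=r=1$ and $N\ge5$. Let $\mathcal Z(z)$ be the closure of the set of series $av(z)+bv(w)$ with real $a,b,w$, and put $\psi(y,z)=\operatorname{dist}^2(y,\mathcal Z(z))$. The least squares estimator of the common root minimizes $\sum_j\psi(\mathrm F_j(\delta),z)$.

**Proposition 3.1.** *Let $\mathrm F_j=v(1)+v(w_j)$, where $w_j$ alternates between two distinct numbers greater than one and sufficiently close to one. For every sufficiently small $\delta>0$ there is a neighbourhood of $1$ that almost surely contains no least squares estimate for all large $m$.*

*Proof.* The invertible map $x\mapsto(x_0,x_1-zx_0,\dots,x_{N-1}-zx_{N-2})$ takes $\mathcal Z(z)$ onto $\mathbb R\times\mathcal C$. Here $\mathcal C$ is the closed cone generated by geometric progressions, which is smooth outside the origin. Therefore $\psi(y,\cdot)$ is Lipschitz near $z=1$ with constant $C\|y\|^2$. Also, $\psi$ is smooth near $(x,1)$, where $x=v(1)+v(w)$ and $w\neq1$.

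Write a smooth surface as a graph $(u,f(u))$ over one of its tangent spaces. The squared distance from a nearby point $(u,u')$ to the surface equals $\|u'-f(u)\|^2$ up to terms of the fourth order. Up to terms of the second order, its Laplacian is twice the codimension minus $2\langle u',\mathbf h\rangle$. Here $\mathbf h$, the Laplacian of $f$ at zero, is the mean curvature vector.

Apply this to $\mathcal Z(z)$ at its point $x+v(z)-v(1)$. It follows that the Laplacian of $\partial_z\psi(\cdot,1)$ at $x$ equals $2\langle v'(1),\mathbf h\rangle$. Also $\partial_z\psi(x,1)=0$, since $\psi\ge0$ and $\psi(x,1)=0$. Hence, for a small fixed $c$,
$$\mathbb E\big[\partial_z\psi(x+\delta\mathrm E,1);\ \|\delta\mathrm E\|\le c\big]=\delta^2\langle v'(1),\mathbf h\rangle+o(\delta^2).$$
The complementary event contributes to $\mathbb E\psi(x+\delta\mathrm E,z)$ a function of $z$ with Lipschitz constant $o(\delta^2)$.

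Let $\perp$ denote the component normal to $\mathcal Z(1)$ at $x$. In the parametrization $av(1)+bv(w)$, the only second derivative with a normal component is the one taken twice in $w$. So $\mathbf h$ is a positive multiple of $v''(w)^\perp$.

Put $\tilde v(w)=(v(w)-v(1))/(w-1)$. The tangent space is spanned by $v(1)$, $\tilde v(w)$ and $\tilde v'(w)$. Thus
$$v''(w)^\perp=(w-1)\,\tilde v''(w)^\perp,\qquad v'(1)^\perp=\tilde v(1)^\perp=\tfrac12(w-1)^2\,\tilde v''(w)^\perp+O(|w-1|^3).$$
The norm of $\tilde v''(w)^\perp$ has a positive limit as $w\to1$, because $v(1),v'(1),v''(1),v'''(1)$ are linearly independent. So $\langle v'(1),\mathbf h\rangle>0$ for $w$ slightly greater than one.

Consequently, for small $\delta$, the expected criterion averaged over the two values of $w_j$ is strictly smaller at some $z<1$ near one than on a whole neighbourhood of $1$. By the Lipschitz bound, the strong law of large numbers holds uniformly in $z$ near one. The assertion follows. □
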